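# Parallel Exact Nearest Neighbor Search with Batch Updates, for Bounded-Precision Data and Bounded-Density Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact nearest neighbor search on a changing point set is a main use of dynamic $k$d-trees. Their updates take polylogarithmic work, but their queries have no comparable guarantee. Above two dimensions, the known dynamic structures with guarantees on arbitrary data need polynomial time for queries or for updates.

We show that both costs can be polylogarithmic in every fixed dimension when the data have polynomially bounded precision and only the query is random. Consider any $n$ points in the unit cube at pairwise distance at least $1/\Delta$. Our structure stores them in $O(n)$ space and answers every query in the cube exactly. A query with probability density at most $\phi$ takes $O(\phi\log^2 n)$ expected time. Arbitrary batches of updates take $O(\log^3 n\log^3\Delta)$ amortized expected work per insertion and $O(\log^4 n\log^4\Delta)$ per deletion, with expected span polylogarithmic in $\Delta$. In the same setting, every $k$d-tree needs $\Omega(\sqrt n)$ expected query time on some inputs. The main technique confines most Voronoi cells to small boxes using a few witness points each, with no point serving as a witness more than $O(\log\Delta)$ times.

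## 1 Introduction

Nearest neighbor search on a changing set of low-dimensional points is a basic operation in databases, clustering and robotics. The usual index is the $k$d-tree. Men, Shen, Gu and Sun [20] recently introduced the Pkd-tree, which processes batches of updates with $O(\log^2 n)$ amortized work per point and polylogarithmic span. They point out that its main application, nearest neighbor search, has no strong bound on general data.

Their experiments also show how much the query distribution matters. On clustered data, uniform 1-NN queries to the Pkd-tree are about 17 times slower than queries distributed like the data, and two competing implementations time out. Better splitters cannot give a polylogarithmic guarantee here: on some inputs, every $k$d-tree needs $\Omega(\sqrt n)$ expected time for a uniform query (Proposition 6.3).

In the plane, Chan [11, 12] obtained polylogarithmic updates and queries by other means. His method relies on shallow cuttings of linear size, which are unavailable in dimension $D\ge3$. For such $D$ we know of no published exact structure with both costs polylogarithmic on arbitrary data, even for uniform queries and $O(\log n)$-bit coordinates. Table 1 summarizes the situation.

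| Structure | Dimension | Space | Amortized update | Exact query |
|---|---|---|---|---|
| Pkd-tree [20] | fixed $D\ge2$ | $O(n)$ | $O(\log^2 n)$ | $\Omega(\sqrt n)$ on some data, even for uniform queries |
| Agarwal–Matoušek [2] | fixed $D$ | $O(n^{1+\varepsilon})$ | $O(n^\varepsilon)$ | $O(n^{1-1/\lceil D/2\rceil+\varepsilon})$, worst case |
| Chan [11, 12] | $2$ | near-linear | $O(\log^4 n)$ | $O(\log^2 n)$, worst case |
| **This paper** | fixed $D$ | $O(n)$ | $O(\log^4 n\log^4\Delta)$ expected | $O(\phi\log^2 n)$ expected |

**Table 1.** Dynamic exact nearest neighbor search. The last row assumes minimum distance $1/\Delta$ and query density at most $\phi$ in the unit cube.

**We give a parallel, fully dynamic structure that is always exact and is fast on average over queries, in every fixed dimension.**

**Theorem 1.1.** *Fix $D$, and let $\Delta\ge2$ be given. Let $P\subset[0,1]^D$ change by batches of insertions and deletions, with distinct points of $P$ always at distance at least $1/\Delta$. There is a randomized structure with the following properties.*

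1. *It occupies $O(n)$ words between updates and is built in $O(n\log^2 n\log^3\Delta)$ expected work.*
2. *The amortized expected work is $O(\log^3 n\log^3\Delta)$ per inserted point and $O(\log^4 n\log^4\Delta)$ per deleted point. Construction and each batch have expected span $\log^{O(1)}\Delta$.*
3. *It returns an exact nearest neighbor of every $q\in[0,1]^D$. In every state, the query time averaged over the cube is $O(\log^2 n)$. Hence a query whose density, given that state, is at most $\phi$ takes $O(\phi\log^2 n)$ expected time.*

*Here $n$ is the current size of $P$ in parts 1 and 3, and its maximum size in part 2.*

The exponents do not depend on $D$, although the hidden constants do. For $b$-bit fixed-point coordinates one may take $\log\Delta=b$. The updates may be chosen by an adversary who sees the structure.

**Construction.** Voronoi cells are convex and have disjoint interiors. If each is enclosed in an oriented box of comparable volume, a uniform query lies in $O(1)$ boxes on average. To find these boxes, we enlarge each cell to a nested family of convex sets, called sections. Sections of similar size whose central parts overlap have similar shapes, so they can share a node of a search graph. Section 3 approximates the sections in near-linear work.

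**Updates.** Deletions are the main difficulty. Deleting the center of a sphere of points changes every cell. We give each of three quarters of the points $O(1)$ *witnesses*, whose bisectors already confine its cell to a small box. The remaining points are handled recursively.

Each point may be a witness only $O(\log\Delta)$ times, after which it is set aside. If this leaves some point without a witness, we show that its section has grown substantially. That can happen to a point only $O(\log\Delta)$ times. A deletion then invalidates few boxes, and their owners are reinserted (Sections 4 and 5).

**Queries.** Section 6 extends the result to $k$ nearest neighbors, and to arbitrary queries perturbed by a fraction of their nearest neighbor distance.

## 2 Preliminaries

Table 2 lists the main notation. All constants depend only on $D$. In asymptotic bounds, $\log x$ means $\log_2(2+x)$. A packing argument gives $\log n=O(\log\Delta)$.

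| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $B$, $\mu$ | unit cube, volume | $s$ | input size of one construction |
| $g_p$ | gap function of $p$ | $Q$ | sequence of random samples |
| $U_p(\gamma)$ | section of height $\gamma$ | $\gamma_i$, $h$ | height at level $i$, last level |
| $H_p(\gamma)$ | halo of that section | $v$ | smallest frame volume |

**Table 2.** Notation.

**Computational Model.** We measure work and span in the binary-forking model. Arithmetic, comparisons and drawing a uniform real take unit time. Sorting and prefix sums have their sequential work bounds and polylogarithmic span.

**Boxes.** A *box* is a full-dimensional parallelepiped of any orientation. We write $tR$ for the box $R$ scaled by $t$ about its center, and call $\frac12R$ the *core* of $R$. Two boxes are *comparable* if each lies in a constant dilate of the other.

**Lemma 2.1.** *There is a constant $C_0\ge1$ such that the following hold.*

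(a) *Every compact set $Y$ that affinely spans $\mathbb R^D$ has a box $R$ with $R\subseteq\operatorname{conv}Y\subseteq C_0R$. For finite $Y$, it can be found in linear work and logarithmic span.*

(b) *If a convex set $K$ contains a box $R$ and a point outside $tR$, where $t\ge1$, then $\mu(K)\ge(t-1)\mu(R)/(2D)$.*

(c) *If $R'\subseteq O(1)R$ and $\mu(R')=\Omega(\mu(R))$, then $R$ and $R'$ are comparable.*

*Proof.* Part (a) is the standard greedy construction (cf. [7]). Take any $y_0\in Y$. For $t=1,\dots,D$, let $y_t\in Y$ be farthest from the affine hull of $y_0,\dots,y_{t-1}$. Write $y\in Y$ as $y_0+\sum_t\alpha_t(y_t-y_0)$. Projecting onto the $t$-th Gram–Schmidt direction gives $|\alpha_t|\le1+\sum_{u>t}|\alpha_u|$, so $|\alpha_t|\le2^D$. The box given by $0\le\alpha_t\le1/D$ therefore works.

For (b), take the pyramid joining the outside point to the facet of $R$ beyond which it lies farthest, in the coordinates of $R$. For (c), apply (b) to the box $R'$ inside $K=O(1)R$. ∎

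We fix the constants
$$\kappa=2+24D\,2^DC_0^{2D},\qquad C_1=(2\kappa)^D,\qquad \rho=2+2D\,5^DC_1 .$$

**Sections.** Let $A\subset B$ be finite and nonempty. The *gap* of a point $p$ at $q$ is
$$g_p(q)=|q-p|^2-d(q,A)^2=\max_{a\in A}\bigl(|q-p|^2-|q-a|^2\bigr).$$
It is convex, and at most $D$ when $p,q\in B$. It can only decrease when points leave $A$. Each difference $g_p-g_{p'}$ is affine.

If $p\in A$, then $g_p\ge0$ and $g_p(p)=0$. Its *section* of height $\gamma>0$ is the convex body $U_p(\gamma)=\{q\in B:g_p(q)\le\gamma\}$. By convexity, for $t\ge1$,
$$U_p(t\gamma)\subseteq p+t\,(U_p(\gamma)-p),\qquad \mu(U_p(t\gamma))\le t^D\mu(U_p(\gamma)).\tag{1}$$

A *frame* of a section $U=U_p(\gamma)$ is a box $R$ with $R\subseteq U\subseteq\kappa R$. The *halo* of $U$ is $H_p(\gamma)=p+3\rho\,(U-U)$. It contains $U$ and grows with $\gamma$. Write a frame as $R=c+E$, with center $c$. Then $2E\subseteq U-U\subseteq2\kappa E$ and $c-p\in U-U$, so
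$$4\rho R\subseteq H_p(\gamma)\subseteq7\rho\kappa R.\tag{2}$$

The next lemma is a form of the classical overlap property of Macbeath regions [6, 13].

**Lemma 2.2.** *Let $R$ and $R'$ be frames of $U_p(\gamma)$ and $U_{p'}(\gamma')$, for the same set $A$, and suppose that their cores meet. If $\gamma=\gamma'$ or $\mu(R)=\Theta(\mu(R'))$, then $R$ and $R'$ are comparable.*

*Proof.* Assume $\gamma'\le\gamma$. Write $R=c+E$ and $R'=c'+E'$, and let $x$ lie in both cores. For $u\in\frac12E'$ we have $x\pm u\in R'$. Since $g_p-g_{p'}$ is affine,
$$g_p(x+u)+g_p(x-u)=2g_p(x)+g_{p'}(x+u)+g_{p'}(x-u)-2g_{p'}(x)\le4\gamma .$$
Both terms on the left are nonnegative, so $x\pm u\in U_p(4\gamma)$. By (1), this section lies in a translate of $4\kappa E$. Thus $E'\subseteq8\kappa E$, and $R'\subseteq x+2E'\subseteq(16\kappa+1)R$. The reverse containment follows by symmetry when $\gamma=\gamma'$, and from Lemma 2.1(c) otherwise. ∎

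**Sampling.** For an input of size $s$, larger than a suitable constant, set
$$L=\lceil C\log s\rceil,\qquad N=4^DsL,\qquad v=32/s,\qquad \gamma_i=D\,2^{-i},$$
where $C$ is a large constant. Let $h=O(\log\Delta)$ be the least index with $\gamma_h\le1/(Ds^2\Delta)$.

Let $Q$ be a sequence of $N$ independent uniform *samples* from $B$, and let $Q_m$ be its first $m$ terms. Call $Q$ *good* if, for all $m\le N$ and all boxes $R$,
$$\tfrac12m\,\mu(R\cap B)-L\ \le\ |R\cap Q_m|\ \le\ 2m\,\mu(R\cap B)+L.\tag{3}$$

We use the relative approximation theorem [15, 17]. It states that, for ranges of constant VC dimension and $\pi,\eta\in(0,\frac12)$, a sample of size $m\ge c\,\pi^{-1}\log(1/(\pi\eta))$ has the following property with probability at least $1-\eta$: every range of measure $x$ contains a fraction $x\pm\frac12\max(x,\pi)$ of the sample.

Apply it for each $m>L$, with $\pi=L/(2m)$ and $\eta=1/(10N)$. For $m\le L$, (3) is trivial. Hence $Q$ is good with probability at least $0.9$. We assume that $Q$ is good until Theorem 4.5. In particular, **every box inside $B$ of volume at least $4^{-D}v$ contains at least $L$ samples.**

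## 3 Parallel Algorithm for Approximating Sections

Fix $A\subset B$ with $1\le|A|\le s$. We compute frames of its sections at heights $\gamma_0,\gamma_1,\dots$, until they become small. We also compute a compact description of the points that are almost nearest to each sample.

### 3.1 Algorithm Description

**Grouping.** The *marks* of a frame are the first $L$ samples in its core. Consider a family of frames of volume at least $v$, at most one per point. It is *regular* if its sections have equal heights, or if its volumes are within a factor $C_1$ of each other.

To *group* a regular family, choose a maximal subfamily with pairwise disjoint sets of marks. Its points are the *leaders*. Every other point joins a leader with which it shares a mark. The *group box* is $\beta R$, where $R$ is the leader's frame. By Lemma 2.2 and (2), a large enough constant $\beta$ makes it contain the halos of all members.

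**Levels.** Algorithm 1 processes the heights in decreasing order. Each group has a *list* of samples, sorted by their position in $Q$ and shared by its members. A point stays *active* until its section becomes small, and then keeps a private copy of its last list.

> **Algorithm 1: Sketch$(A)$**
>
> Initially all points are active, with frame $R_0(p)=B$. They form one group, with list $Q$. For $i=0,\dots,h$:
>
> 1. **Cluster.** For each member $p$ of a group with leader $a$, evaluate $|q-p|^2-|q-a|^2$ at the corners $q$ of the group box. Round the values down to multiples of $\gamma_i/2$. Members with the same rounded values form a *cluster*. Each inactive point is its own cluster. Choose a representative of every cluster.
> 2. **Estimate.** For each sample $z$, consider the clusters whose lists contain $z$. Let $e_i(z)$ be the least squared distance from $z$ to their representatives. Let $T_i(z)$ be the union of those clusters whose representatives have squared distance at most $e_i(z)+\frac32\gamma_i$. If $i=h$, set $i_p=h$ for all active $p$ and stop.
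> 3. **Shrink.** Each active $p$ scans its list for the set $Y$ of the first $2L$ samples with $|z-p|^2-e_i(z)\le\gamma_{i+1}$. It applies Lemma 2.1(a) to $Y$, obtaining $R'$, and sets $R=\{(p+x)/2:x\in R'\}$. If there are too few such samples, or if $\mu(R)<v$, then $p$ sets $i_p=i$ and becomes inactive. Otherwise it sets $R_{i+1}(p)=R$ and scans for the marks of $R$.
> 4. **Regroup.** Group the frames $R_{i+1}(p)$. The list of a new group is the union of its members' previous lists, restricted to its group box.

### 3.2 Theoretical Analysis

**Lemma 3.1 (Grouping).** *Given the marks, grouping takes $O(s\log^2s)$ expected work and polylogarithmic expected span. Moreover:*

(a) *Each frame is comparable to its group box, and the group boxes have total volume $O(1)$.*

(b) *Suppose two regular families are grouped, and every point occurring in both has comparable frames in the two. Then each group of the first family shares points with $O(1)$ groups of the second.*

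*Proof.* Choose the leaders by Luby's algorithm [18]. In each iteration the remaining frames draw random priorities. A frame is chosen if it has the best priority at each of its marks, and frames sharing a mark with it are removed. An iteration takes $O(sL)$ work, and $O(\log s)$ iterations suffice in expectation.

Lemma 2.2 gives the comparability in (a). We claim that each $x\in B$ lies in the cores of $O(1)$ leaders. Let $R$ be the frame of one such leader. All the others have frames comparable to $R$. By the lower bound in (3), their marks lie in $O(1)R\cap Q_m$ for some $m=O(L/\mu(R))$. By the upper bound, this set has $O(L)$ samples. Each leader owns $L$ of them, which proves the claim. The cores lie in $B$, so (a) follows.

For (b), let $R$ be the frame of the first group's leader. Every group sharing a point with that group has a leader whose frame is comparable to $R$. The cores of these leaders have volume $\Omega(\mu(R))$, lie in $O(1)R$, and have bounded overlap. There are therefore $O(1)$ of them. ∎

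We prove the following invariant by induction on the level. It is immediate for $i=0$.

> $(I_i)$ The list of every point $p$ contains $Q\cap H_p(\gamma_i)$. If $p$ is active, then its list lies in its group box, and $R_i(p)$ is a frame of $U_p(\gamma_i)$ of volume at least $v$.

**Lemma 3.2 (Estimates).** *Under $(I_i)$, each group has $O(1)$ clusters, and every sample $z$ satisfies*
$$0\le e_i(z)-d(z,A)^2\le\gamma_i/2,\tag{4}$$
$$\{a\in A:g_a(z)\le\gamma_i\}\ \subseteq\ T_i(z)\ \subseteq\ \{a\in A:g_a(z)\le3\gamma_i\}.\tag{5}$$

*Proof.* The frames of a member $p$ and its leader $a$ are comparable, and their cores meet. Their intersection thus contains a translate of the group box scaled by a positive constant. There $|g_p-g_a|\le\gamma_i$. This difference is affine, so it is $O(\gamma_i)$ on the whole group box. Hence there are $O(1)$ clusters.

For two members of a cluster, the squared distances differ by at most $\gamma_i/2$ at the corners of the group box, and hence throughout it. Every $a$ with $g_a(z)\le\gamma_i$ has $z$ in its list. Applying this to a nearest neighbor of $z$ gives (4), and applying it to all such $a$ gives the first inclusion in (5). Finally, $a\in T_i(z)$ implies $|z-a|^2\le e_i(z)+2\gamma_i$, which gives the second. ∎

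**Lemma 3.3 (Frames).** *Under $(I_i)$, each active point $p$ reads $O(L)$ list entries in Step 3. If it stays active, then $R_{i+1}(p)$ is a frame of $U_p(\gamma_{i+1})$ comparable to $R_i(p)$. Otherwise $\mu(U_p(\gamma_i))\le C_1v$, and its list has $O(L)$ entries.*

*Proof.* Write $U=U_p(\gamma_{i+1})$. By $(I_i)$ and (4), every sample in $U$ is in the list and passes the test of Step 3. Every sample that passes lies in $U_p(\gamma_i)$.

Let $m$ be the position in $Q$ of the last element of $Y$, or $m=N$ if there are too few samples. Then $|U\cap Q_m|\le2L$. Apply (3) to a box inside $U$ given by Lemma 2.1(a) to obtain
$$\mu(U)\le6C_0^DL/m.\tag{6}$$
The group box has volume $O(\mu(U))$, by Lemma 3.1(a) and (1). So it contains $O(L)$ samples of $Q_m$, which bounds the first scan.

Suppose that $Y$ exists. By (3), every box containing $Y$ has volume at least $L/(2m)$. Thus $Y$ affinely spans $\mathbb R^D$, and $\mu(R)\ge(2C_0)^{-D}L/(2m)$. Since $R'\subseteq U_p(\gamma_i)$ and $g_p(p)=0$, convexity gives $R\subseteq U$. By (6),
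$$\mu(U)\le12\cdot2^DC_0^{2D}\mu(R).$$
Lemma 2.1(b) and the choice of $\kappa$ now give $U\subseteq\kappa R$, so $R$ is a frame. It is comparable to $R_i(p)$ by (1) and Lemma 2.1(c). If $\mu(R)\ge v$, its marks occur among the first $O(L/\mu(R))$ samples, so the second scan also reads $O(L)$ entries.

If $p$ becomes inactive, then $\mu(U)\le\kappa^Dv$. This follows from (6) with $m=N$, or from $\mu(R)<v$. By (1), $\mu(U_p(\gamma_i))\le C_1v$. The group box then has volume $O(v)$ and contains $O(L)$ samples. ∎

**Theorem 3.4 (Sketch cost).** *Algorithm 1 takes $O(sh\log^2s)$ expected work and $\log^{O(1)}\Delta$ expected span. The invariant, (4) and (5) hold at every level. The sets $T_i(z)$ are represented by $O(shL)$ pointers to clusters in total.*

*Proof.* Assume $(I_i)$. Lemma 3.3 provides the new frames. The halo $H_p(\gamma_{i+1})$ lies in $H_p(\gamma_i)$ and, for active $p$, in the new group box. Hence $(I_{i+1})$ holds.

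By (3) and Lemma 3.1(a), the group lists at one level have total length $O(N+sL)=O(sL)$. The private lists satisfy the same bound. Each group list is used by $O(1)$ clusters and, by Lemma 3.1(b), contributes to $O(1)$ new groups. A level therefore consists of one grouping, scans performed by doubling, and a constant number of sorts of $O(sL)$ items. There are $h+1$ levels. ∎

## 4 Parallel Algorithm for Block Construction

A *block* on a set $S$ of $s$ points consists of at least $3s/4$ *live* points, a set $W(p)\subseteq S$ of $O(1)$ witnesses for each live $p$, and a search graph of size $O(s)$. Write
$$V(p)=\{q\in B:|q-p|\le|q-w|\text{ for all }w\in W(p)\}.$$
We require three properties.

- **(B1)** Every point is a witness of $O(\log\Delta)$ live points.
- **(B2)** A search for $q\in B$ returns every live $p$ with $q\in V(p)$, and possibly other points.
- **(B3)** The search time, averaged over $B$, is $O(\log s)$.

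The polytope $V(p)$ contains the Voronoi cell of $p$ within $B$ for any point set that includes $p$ and $W(p)$. This is what lets a block survive deletions. When $s$ is below a constant, all points are live, there are no witnesses, and a search scans $S$.

### 4.1 Algorithm Description

The algorithm maintains a shrinking set $A\subseteq S$ and works in *phases*. Each phase begins with a call to Sketch$(A)$. For every $p$ with $i_p<h$, this call fixes $\gamma(p)=\gamma_{i_p}$ and $R(p)=R_{i_p}(p)$ for the whole phase.

**Requests.** Use affine coordinates in which $R(p)=[-1,1]^D$, and impose a grid of side $\frac12$. Consider the grid cells that lie in $3\rho R(p)$, are disjoint from $\rho R(p)$, and contain a sample. For each such cell, $p$ picks one sample $z$ in it and issues the *request* $(p,z)$. By (2), these samples are in its list. Each point issues at most a constant number $C_2$ of requests.

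The request asks for a witness $a$ with
$$|z-p|^2-|z-a|^2>\gamma(p).\tag{7}$$
It is *open* until it is assigned a witness or expires. A point accepts at most $\Lambda=16C_2(8h+1)$ requests in a phase, and is *full* once it has done so. A point $p$ with $i_p<h$ is *certified* in the phase if all its requests are assigned, and *fails* otherwise.

> **Algorithm 2: Block$(S)$**
>
> Draw $Q$ and set $A=S$. Repeat the following phase until one phase certifies at least $3s/4$ points.
>
> 1. Run Sketch$(A)$, discard earlier assignments, and issue the requests.
> 2. While some request is open, perform a *round*:
>    - Run Sketch on the current $A$.
>    - For each open request $(p,z)$, compute $\hat g=|z-p|^2-e_h(z)$. If $\hat g\le4\gamma(p)$, the request expires. Otherwise its *candidates* are $T_j(z)$, where $j$ is least with $\gamma_j<\hat g/4$.
>    - Assign requests to candidates until every request still open has only full candidates.
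>    - Remove the full points from $A$.
>
> The points certified in the last phase are live, with the witnesses assigned in that phase.

**Search graph.** We use the frames from the start of the last phase. Let $J=\lfloor\log_2(1/(C_1v))\rfloor$, so that $2^J=\Theta(s)$. For $j=0,\dots,J$, take from each live point its first frame of volume at most $2^{-j}$, and group these frames. The groups are the nodes of layer $j$, and each stores its group box.

Nodes in consecutive layers are joined if they share a point. Only the last layer stores its members. A search descends through the nodes whose boxes contain $q$, removing duplicates with a local hash table. It returns the members of the last-layer nodes that it reaches.

### 4.2 Theoretical Analysis

Each phase removes at most $C_2s/\Lambda$ points from $A$. The first $8h+1$ phases therefore remove at most $s/16$. Lemma 4.3 shows that there are no further phases, so $A$ is never empty.

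**Lemma 4.1 (Rounds).** *Every candidate satisfies (7). A phase has $O(h)$ rounds, each taking $O(sh\log^2s)$ expected work and $\log^{O(1)}\Delta$ expected span.*

*Proof.* Consider a request that does not expire, and let $g=g_p(z)$ for the current $A$. Since $4\gamma_h\le4\gamma(p)<\hat g\le D$, its index satisfies $1\le j\le h$. By (4), $\hat g\le g\le\frac98\hat g$. By (5), every candidate $a$ satisfies
$$|z-p|^2-|z-a|^2=g-g_a(z)\ge\hat g-3\gamma_j>\hat g/4>\gamma(p).$$

If the request stays open, all of $T_j(z)$ leaves $A$. By (5), the gap then drops by more than $\gamma_j\ge\hat g/8\ge g/9$. A gap starts at no more than $D$, and the request expires once its gap is at most $4\gamma_h$. Thus there are $O(h)$ rounds.

For the assignment step we use parallel iterative matching [3], with capacities. In one iteration, each open request proposes to a uniformly random non-full candidate, if it has one. Each point accepts as many proposals as it has room for.

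Fix a request with $t\ge1$ non-full candidates, and fix all other proposals. Suppose these proposals would leave $u$ of its candidates non-full. With probability $u/t$, the request picks one of those and is accepted. Otherwise at most $u$ of its candidates remain non-full. Its expected number of remaining pairs (open request, non-full candidate) is therefore at most $u(1-u/t)\le t/4$. There are $O(s^2)$ pairs initially, so $O(\log s)$ iterations suffice in expectation.

The pairs are never listed. In each iteration we pack the non-full members of every cluster, and take prefix sums of their counts along each list representing a set $T_j(z)$. A request samples a candidate by binary search, and sorting resolves the proposals. By Theorem 3.4, an iteration takes $O(shL)$ work. ∎

**Lemma 4.2 (Certificates).** *If $p$ is certified, then $V(p)\subseteq4\rho R(p)$.*

*Proof.* Consider the convex set
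$$K=\{q\in B:|q-p|^2-|q-w|^2\le\gamma(p)\text{ for all }w\in W(p)\}.$$
It contains $V(p)$. It contains $R(p)$ because all witnesses belonged to $A$ at the start of the phase. By (7), it contains no sample of a request of $p$.

Use the coordinates in which $R(p)=[-1,1]^D$. Suppose $y\in K$ has $\|y\|_\infty>4\rho$, and put $t=2\rho/\|y\|_\infty<\frac12$. Then $K$ contains $ty+(1-t)[-1,1]^D$, and hence the cube of side $1$ centered at $ty$.

This cube lies in $3\rho R(p)$, misses $\rho R(p)$, and contains a whole grid cell. The cell lies in $B$ and has volume at least $4^{-D}v$, so it contains a sample. Thus $p$ issued a request at a sample in $K$, a contradiction. ∎

The next lemma is the central step. It shows that the capacities cannot obstruct certification for long.

**Lemma 4.3 (Phases).** *Algorithm 2 stops within $8h+1$ phases.*

*Proof.* We first show that each point fails at most $h$ times. Suppose that $p$ fails with $i_p=i$ and frame $R$. Some request $(p,z)$ expired, and at that moment $g_p(z)\le5\gamma_i$ by (4).

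Gaps only decrease. In every later phase with $p\in A$, the section $U_p(5\gamma_i)$ therefore contains both $R$ and the point $z\notin\rho R$. Lemma 2.1(b) and (1) give
$$\mu(U_p(\gamma_i))\ \ge\ 5^{-D}\,\frac{\rho-1}{2D}\,v\ >\ C_1v.$$
The same holds for the larger sections at levels before $i$. By Lemma 3.3, every such phase has $i_p>i$. Successive failures of $p$ thus occur at strictly increasing levels in $\{0,\dots,h-1\}$.

Next we bound the number of points with $i_p=h$. If $q\in U_p(\gamma_h)$, then either $p$ is the unique nearest neighbor of $q$ in $A$, or
$$0\le|q-p|^2-|q-a|^2\le\gamma_h\quad\text{for some }a\in A\setminus\{p\}.$$
For each $a$, this condition defines a slab of width at most $\gamma_h\Delta/2$. Its volume inside $B$ is at most $\sqrt D\,\gamma_h\Delta/2\le s^{-2}$. Hence $\sum_{p\in A}\mu(U_p(\gamma_h))\le2$. Each point with $i_p=h$ contributes at least $v$, so there are at most $2/v=s/16$ such points.

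During the first $8h+1$ phases, at most $s/16$ points are missing from $A$. Any of these phases that certifies fewer than $3s/4$ points therefore has more than $s/8$ failures. There are at most $sh$ failures in total, so fewer than $8h$ phases are of this kind. ∎

**Lemma 4.4 (Search graph).** *The graph has size $O(s)$ and satisfies (B2) and (B3).*

*Proof.* For a live point, $\mu(R(p))\le C_1v\le2^{-J}$ by Lemma 3.3, so all the required frames exist. By (1), the volume of a point's frame drops by a factor of at most $C_1$ per level. The frames in layer $j$ therefore have volumes in $[2^{-j}/C_1,\,2^{-j}]$ and form a regular family.

By Lemma 3.1(a), layer $j$ has $O(2^j)$ nodes, whose boxes have total volume $O(1)$. Layer $0$ has a single node. A point's frames in consecutive layers are comparable by Lemma 2.1(c), so Lemma 3.1(b) bounds the out-degrees by a constant. This proves the size bound.

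By Lemma 4.2 and (2), $V(p)\subseteq H_p(\gamma_i)$ for every $i\le i_p$. Thus $V(p)$ lies in every box along the path of groups containing $p$, which gives (B2).

A uniform query visits $O(1)$ nodes per layer in expectation. It scans each point with probability $O(2^{-J})=O(1/s)$. This gives (B3). ∎

**Theorem 4.5 (Construction cost).** *A block on any $s$ points of $B$ at pairwise distance at least $1/\Delta$ can be built in $O(s\log^2s\log^3\Delta)$ expected work and $\log^{O(1)}\Delta$ expected span. Properties (B1)–(B3) hold with certainty.*

*Proof.* Suppose that $Q$ is good. Lemmas 4.1 and 4.3 give $O(h^2)$ rounds of $O(sh\log^2s)$ expected work each. The graph needs $O(\log s)$ further groupings. The capacity $\Lambda$ gives (B1), and Lemma 4.4 gives the rest.

To remove the assumption on $Q$, we verify the output. For each live $p$, check that the $O(1)$ vertices of $V(p)$ lie in every box on its path. Also check the size of the graph, its out-degrees, and the volume sums used in Lemma 4.4. These checks take $O(s\log s)$ work and imply (B2) and (B3).

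Restart with fresh randomness if a check fails, a step cannot be carried out, or the work or span would exceed ten times its expected bound for good $Q$. By Markov's inequality, an attempt succeeds with probability at least $0.9\cdot0.8>\frac12$. ∎

## 5 Parallel Algorithms for Batch Updates

We combine blocks by the logarithmic method [9], with reinsertions as in Chan's planar structure [11]. There are *slots* $0,1,2,\dots$. Slot $j$ is empty or holds a block built on at most $2^j$ points. Updates may flag points of a block as no longer live. We maintain the following invariant.

> Every point of $P$ is live in exactly one block. Every live point belongs to $P$, and so do its witnesses.

A query searches all blocks and returns the closest live point found.

### 5.1 Batch Insertion

Let $\ell_j$ be the number of live points in slots $0,\dots,j$.

> **Algorithm 3: Insert$(X)$, for nonempty $X$**
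>
> 1. Find the least $j$ with $|X|+\ell_j\le2^j$.
> 2. Let $S$ consist of $X$ and the live points of slots $0,\dots,j$. Empty these slots.
> 3. For $i=j,j-1,\dots$, while $S\ne\emptyset$: put Block$(S)$ in slot $i$, and remove its live points from $S$.

We call this a *$j$-rebuild*. The set reaching slot $i$ has at most $4^{-(j-i)}2^j\le2^i$ points. Thus the blocks fit, and nothing remains after slot $0$.

### 5.2 Batch Deletion

Each block keeps its input in a sorted array. Each entry records the points for which it is a witness. To delete a batch, look up every deleted point in every block. Flag it as no longer live, and do the same for the live points it witnesses. Then pass the newly flagged points that remain in $P$ to Insert, as one batch.

Whenever $|P|$ falls below half of its maximum since the last full rebuild, we empty all slots and insert $P$ afresh.

### 5.3 Theoretical Analysis

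*Proof of Theorem 1.1.* Both update algorithms preserve the invariant. Let $p$ be a nearest neighbor of $q$. It is live in some block and all its witnesses are present, so $q\in V(p)$. By (B2), the query finds it.

The full rebuilds keep the highest occupied slot below $\log_2 n+O(1)$. The space is therefore $O(n)$, and (B3) gives average query time $O(\log^2 n)$ in every state. Integrating against a density bounded by $\phi$ gives part 3.

Put $b=\log^2n\log^3\Delta$. By Theorem 4.5, a $j$-rebuild takes $O(2^jb)$ expected work. This also bounds the initial construction. A $0$-rebuild takes constant work.

Fix $j\ge1$. Immediately after a $j'$-rebuild with $j'\ge j$,
$$\ell_{j-1}\le4^{-(j'-j+1)}2^{j'}\le2^{j-2}.$$
The bound also holds in an empty structure. Until the next rebuild of index at least $j$, the value $\ell_{j-1}$ grows only by the number of points passed to Insert.

A $j$-rebuild requires $|X|+\ell_{j-1}>2^{j-1}$. Hence more than $2^{j-2}$ points, including $X$, have been passed to Insert in this interval. Charge $O(b)$ to each. For fixed $j$ the intervals are disjoint, so each point passed to Insert pays $O(b\log n)$ over all slots.

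By (B1), a deleted point causes $O(\log\Delta)$ reinsertions in each of $O(\log n)$ blocks. Full rebuilds add $O(1)$ amortized reinsertions per deletion. A deletion therefore costs $O(b\log^2n\log\Delta)$, which dominates the lookups.

Each batch uses sorting and $O(\log n)$ successive block constructions, giving the span bound. Every construction uses fresh randomness and meets its bounds on every input. The analysis therefore allows adaptively chosen updates. ∎

## 6 Further Results on Queries

**$k$ Nearest Neighbors.** A standard random coloring argument extends the structure to all $k$.

**Corollary 6.1.** *In the setting of Theorem 1.1, let $n$ be a known upper bound on $|P|$. With a factor $O(\log^2n)$ more space and update work, the $k$ nearest neighbors of a query of density at most $\phi$ can be found in $O(\phi k\log^3n)$ expected time, for any $k\le|P|$. The answer is correct with high probability, provided the updates and the query are independent of the structure's random choices.*

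*Proof.* For each $i\le\lceil\log_2n\rceil+1$, keep $\lceil c\log_2n\rceil$ independent random colorings of $P$ with $2^i$ colors. Maintain one structure per color class. Given $k$, take the least $i$ with $2^i\ge2k$, and query its $O(k\log n)$ classes. Return the closest $k$ distinct answers, breaking all ties lexicographically.

In one coloring, each of the $k$ nearest neighbors differs in color from the other $k-1$ with probability at least $\frac12$. It is then the answer for its class. The failure probability is thus at most $kn^{-c}$. ∎

**Locally Perturbed Queries.** Queries near a small, dense cluster can have very large $\phi$. The next result needs randomness only at the scale of the answer.

**Corollary 6.2.** *In the setting of Theorem 1.1, a factor $O(\log\Delta)$ more space and update work suffices for the following. For any $x\in B\setminus P$ and $0<\sigma\le\frac12$, let $q$ be uniform in the ball of radius $\sigma\,d(x,P)$ about $x$. An exact nearest neighbor of $q$ is found in $O(\log n\log\Delta+\sigma^{-D}\log^2n)$ expected time. The structure does not depend on $x$ or $\sigma$.*

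*Proof.* Use grids whose side lengths $\lambda$ are the powers of two from $\Theta(1/\Delta)$ to a large constant. For each grid cube $G$ with $P\cap3G\ne\emptyset$, keep the structure of Theorem 1.1 for $P\cap3G$, with domain $3G$. Each point occurs $O(1)$ times per grid. Index the cubes of each grid by a balanced search tree.

Let $G_\lambda$ be the cube of side $\lambda$ containing $q$. Find the least $\lambda$ for which $3G_\lambda$ meets $P$. Then $d(q,P)\le2\sqrt D\lambda$. Query the structure of $G_{\lambda'}$, where $\lambda'$ is the least power of two with $\lambda'\ge2\sqrt D\lambda$. Its domain contains the ball of radius $\lambda'$ about $q$, so the answer is exact.

If $\lambda$ is the smallest side length, this structure has $O(1)$ points. Otherwise $d(q,P)\ge\lambda/2$, so $\lambda'=\Theta(d(x,P))$. Only $O(1)$ cubes can then be used as $q$ ranges over its ball. After rescaling any of their domains to the unit cube, the density of $q$ is $O(\sigma^{-D})$. ∎

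**Comparison with $k$d-trees.** Sproull [21] observed that obliquely placed data are difficult for $k$d-trees. A short calculation shows that uniform queries do not help.

**Proposition 6.3.** *For $D\ge2$ there are $n$ points in $B$, with $\Delta=O(n)$, that have the following property. Consider any tree search that discards a subtree only when an axis-parallel box containing its points is no closer than the current best point. This search takes $\Omega(\sqrt n)$ expected time on a uniform query.*

*Proof.* Take $p_i=(i/n,i/n,0,\dots,0)$ for $1\le i\le n$, with $n\ge100$. The last $D-2$ coordinates add the same amount to every squared distance below, so we omit them.

With probability $1/64$, the query has $q_1\in[\frac34,\frac78]$ and $q_2\in[\frac18,\frac14]$. Write it as $(t+r,t-r)$, where $r\ge\frac14$ and $t\in[\frac7{16},\frac9{16}]$. Every data point has squared distance at least $2r^2$.

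There are $\Omega(\sqrt n)$ indices with $|i/n-t|\le1/(4\sqrt n)$. An axis-parallel box containing such a $p_i$ and any other data point contains $((j+1)/n,\,j/n)$ for $j=i$ or $j=i-1$. The squared distance of this point from the query is
$$2\Bigl(t-\frac{2j+1}{2n}\Bigr)^2+2\Bigl(r-\frac1{2n}\Bigr)^2\le\frac{0.18}{n}+2r^2-\frac1{4n}<2r^2 .$$
No subtree containing $p_i$ and another point can be discarded. The search therefore examines each of these points, or its singleton box, separately. ∎

## 7 Related Work

**Dynamic exact search.** Agarwal and Matoušek [2] give polynomial tradeoffs between updates and queries in every fixed dimension. Agarwal, Katz and Sharir [1] recently obtained polynomial tradeoffs for general metrics in $\mathbb R^3$. These bounds hold for worst-case queries and need no precision assumption, so Theorem 1.1 does not subsume them.

Chan's planar structure [11], refined in [12, 16], is the closest precedent for our updates. We borrow its ideas of setting aside heavily used points and reinserting points affected by deletions. Lemmas 4.1–4.3 take the place of its shallow cuttings.

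**Expected query time.** Analyses of exact $k$d-tree search, from Friedman, Bentley and Finkel [14] to Bazzani and Dasgupta [8], make assumptions on the data distribution. The model of arbitrary data and uniform queries is that of Arya and Fu [5], who study approximate search. The parallel spatial indexes of Men et al. [19, 20] concentrate on construction and update cost.

**Convex approximation.** Indexing bounding boxes of Voronoi cells was proposed as a heuristic by Berchtold et al. [10]. Our grouping lemma follows the economic cap covering argument [6, 13]. Arya, da Fonseca and Mount [4] use a layered graph of Macbeath ellipsoids for static approximate polytope membership and nearest neighbor search. Our search graph is modeled on theirs, but it follows every box containing the query in order to be exact.

## 8 Conclusion

In every fixed dimension, exact nearest neighbor search on points of polynomially bounded precision admits linear space, polylogarithmic amortized batch updates, and polylogarithmic expected time for queries of bounded density. The key is that most Voronoi cells can be confined by witnesses that few other points share.

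The result is theoretical. The structure has not been implemented, its constants grow quickly with $D$, and a rebuild uses a polylogarithmic factor more temporary memory. An individual query can still take linear time. It remains open whether the dependence on $\Delta$ can be removed, and whether the structure can be made as cache-efficient as the Pkd-tree.
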